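# Sharp Spread Laws for Bayesian Market Making with a Moving Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated market maker without a price oracle must infer the external price from its own order flow. The benchmark for this task is the Bayesian zero-profit market maker of Glosten and Milgrom. The ZeroSwap paper studies it when the price is a random walk with jump probability $\sigma$, traders arrive at rate $\lambda$, and a fraction $\alpha$ of them are informed. It states that the expected spread is $\Theta(\sigma/\lambda)$. We determine the expected spread at every trader arrival up to constant factors, uniformly in $\sigma$, $\lambda$ and $\alpha$ bounded away from one. Its long-run order is $\sqrt{\sigma/\lambda}$ when $\sigma/\lambda\ge\alpha^2$, and $\frac{\sigma}{\alpha\lambda}\log\frac{e\alpha^2\lambda}{\sigma}$ otherwise. We also bound an exponential moment of the pricing error uniformly in time, and find the exact leading constant of the time-averaged spread for rare jumps. All results concern the exact posterior, with no assumption on its shape.

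## 1 Introduction

Liquidity providers in Decentralized Finance lose money when their quotes lag behind a deeper external market. A price oracle reduces this lag, but it has to be trusted. Nadkarni, Hu, Rana, Jin, Kulkarni and Viswanath [1] propose to learn the external price from trades instead. Following Glosten and Milgrom [2], their Bayesian algorithm sets quotes at which gains from noise traders exactly pay for losses to informed traders.

The cost of this design to traders is the spread. Theorem 2 of [1] describes the spread with no trades, with a random-walk price, and with a single price jump. Its argument assumes that the ask exceeds the posterior mean by a fixed multiple of the posterior standard deviation. This fails for general beliefs, because a small and distant mass can carry most of the variance while barely affecting the quotes. We remove the assumption and obtain the sharp rates, which differ from those stated in [1]. Our contributions are as follows.

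**Sharp spread law.** We give matching upper and lower bounds on the expected spread at every arrival, including the initial transient. The behaviour changes at $\sigma/\lambda=\alpha^2$ (Theorem 2).

**Stability of the exact algorithm.** The pricing error has exponential tails, uniformly in time (Theorem 3). After a single jump, the quotes converge exponentially for every prior with a finite mean (Theorem 1).

**Explicit constants.** The long-run root-mean-square spread is $2\sqrt{\sigma/\lambda}$ up to a factor $(1-\alpha)^{-1/2}$. For rare jumps, we identify the time-averaged spread up to an error $O(\sigma/\lambda)$ (Theorem 4).

## 2 Related work

**Automated Market Makers:** The closest work is [1], which we compare with in Section 4.3. Its sequel [3] lets each trade reveal a Gaussian or lognormal signal of the price, so that a Kalman filter applies. Here a trade reveals only a noisy comparison with the quotes.

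**Optimal market making:** Glosten and Milgrom [2] bound the average squared spread through the martingale property of prices. The upper bound in Theorem 4(a) is their argument. Das [4] studies a changing value numerically. Kühn and Riedel [5] prove existence and uniqueness of the quotes for a finite-state value in continuous time. For a random-walk value, Roşu [6] finds that the stationary spread does not depend on the informed share, working with a normal approximation of the dealer's belief. Derchu [7] also obtains a limiting variance under a Gaussian approximation. Proportionality between spread and volatility per trade is a familiar principle [8]. The square-root scaling is therefore anticipated in this literature. We prove it for the exact posterior and locate where it stops holding.

**Filtering and noisy search:** Khasminskii and Zeitouni [9] show that filtering a finite Markov chain with small jump rate $v$ gives an error of order $v\log(1/v)$, with a constant determined by Kullback–Leibler divergences. Our logarithm has the same origin, but our state space is unbounded and the observations depend on the filter itself. An entropy bound on informed gains for a fixed binary value appears in [10]. Exponential convergence is known for noisy bisection, which queries the posterior median [11]. Zero-profit quotes instead surround the posterior mean, which may have almost all the mass on one side. Our stability proof uses the standard drift method [12], with a potential built for this difficulty.

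## 3 Price and trader behaviour model

We use the model of [1], indexed by trader arrivals.

**External price process:** The price starts at a known value, taken to be $0$. In each slot it moves by $+1$ or $-1$ with probability $\sigma/2$ each, and otherwise stays put, where $0<\sigma\le1$. Trader $n\ge1$ arrives in slot $n/\lambda$, where $1/\lambda$ is a positive integer. The price in that slot is $X_n=X_{n-1}+\xi_n$. We write
$$v=\frac{\sigma}{\lambda}=\operatorname{var}(\xi_n),\qquad \varepsilon=\frac{v}{\alpha^2}.$$
In the *single jump* model, $X_n=X$ for all $n\geq1$, where $X$ has a known law on $\mathbb R$.

**Trader behaviour:** Trader $n$ faces an ask $a_n$ and a bid $b_n$, and is independently informed with probability $\alpha$. An informed trader buys if $X_n>a_n$, sells if $X_n<b_n$, and otherwise abstains. An uninformed trader buys or sells according to a fair coin. The market maker observes the action $d_n\in\{+,-,0\}$, and $\mathcal H_n$ denotes the history $d_1,\dots,d_n$.

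**Objective:** The quotes satisfy the zero-profit conditions
$$a_n=E[X_n\mid\mathcal H_{n-1},d_n=+],\qquad b_n=E[X_n\mid\mathcal H_{n-1},d_n=-].$$
The spread is $S_n=a_n-b_n$.

**Conventions:** Fix any $\bar\alpha<1$ and assume $0<\alpha\le\bar\alpha$. Positive constants $c,C$ depend only on $\bar\alpha$ and may change between lines. The relation $f\asymp g$ means $cg\le f\le Cg$. We set
$$\beta=\frac{1-\alpha}{2},\qquad \rho=\frac{1+\alpha}{1-\alpha},$$
so that $\beta(\rho-1)=\alpha$ and $\beta(\rho+1)=1$.

## 4 Bayesian algorithm for known parameters

### 4.1 Details and intuition

For a belief $\pi$, write $\pi[\cdot]$ for expectation, $m=\pi[X]$ for the mean, and $D=\pi[|X-m|]$. The three actions have likelihoods
$$\ell_+(x)=\beta+\alpha\mathbf 1_{x>a},\qquad \ell_-(x)=\beta+\alpha\mathbf 1_{x<b},\qquad \ell_0(x)=\alpha\mathbf 1_{b\le x\le a}.$$
Algorithm 1 of [1] repeats three steps.

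1. **Quote.** Solve the zero-profit conditions, which read
$$\beta(a-m)=\alpha\,\pi[(X-a)_+],\qquad \beta(m-b)=\alpha\,\pi[(b-X)_+].\tag{1}$$
2. **Trade.** Observe $d$, which has probability $p_d=\pi[\ell_d]$, and pass to $\pi^d=\ell_d\pi/p_d$.
3. **Price move.** Convolve $\pi^d$ with the law of $\xi$. This step is absent for a single jump.

Let $\pi_n$ be the law of $X_n$ given $\mathcal H_{n-1}$, with associated quantities $m_n$ and $D_n$. Lemma 1 in the appendix shows that $S_n\asymp\alpha D_n$. The spread thus measures the mean absolute deviation of the belief, which can be much smaller than its standard deviation.

### 4.2 Theoretical guarantees

We begin with a single jump.

**Theorem 1.** *In the single jump model with $E|X|<\infty$, almost surely*
$$|a_n-X|+|b_n-X|=O(e^{-c\alpha^2n}).$$
*If $X$ has finite variance, then for all $n\ge1$,*
$$c\,\alpha\,E|X-EX|\;e^{-C\alpha^2n}\le E[S_n]\le C\alpha\sqrt{\operatorname{var}(X)}\;e^{-c\alpha^2n}.$$

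A buy moves the mean by order $\alpha D$, so it changes the first moment of one of the two tails by that much. A strictly concave function of these two moments must then decrease in expectation, whatever the shape of the belief. The proof is in Appendix A.2.

Our main result concerns the random walk. Define
$$\psi(\varepsilon)=\begin{cases}\sqrt\varepsilon,&\varepsilon\ge1,\\ \varepsilon\log(e/\varepsilon),&\varepsilon\le1.\end{cases}$$

**Theorem 2.** *In the random walk model, for all $\sigma$, $\lambda$, $\alpha\le\bar\alpha$ and $n\ge1$,*
$$E[S_n]\;\asymp\;\alpha\,E|X_n-m_n|\;\asymp\;\alpha\min\{nv,\ \sqrt{nv},\ \psi(\varepsilon)\}.$$
*In particular, for every $n\ge\alpha^{-2}\max\{1,\log(e/\varepsilon)\}$,*
$$E[S_n]\asymp\begin{cases}\sqrt{\sigma/\lambda},&\sigma/\lambda\ge\alpha^2,\\[4pt] \dfrac{\sigma}{\alpha\lambda}\log\dfrac{e\alpha^2\lambda}{\sigma},&\sigma/\lambda\le\alpha^2.\end{cases}$$

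The market maker needs about $\alpha^{-2}$ trades to learn one bit, and $\varepsilon$ is the variance the price accumulates in that time. For large $\varepsilon$, the error is the distance travelled, $\sqrt\varepsilon$. For small $\varepsilon$, jumps are isolated, and each goes undetected for about $\alpha^{-2}\log(1/\varepsilon)$ trades. The proof, in Appendix A.4, relies on the following stability result.

**Theorem 3.** *In the random walk model,*
$$\sup_{n\ge1}E\exp\left(\frac{c\,|X_n-m_n|}{1+\sqrt\varepsilon}\right)\le2.$$

The difficult beliefs are those with a narrow bulk and a distant tail. Trades may then say little about the tail, but price moves widen the bulk until trades become informative again. In Appendix A.3 we capture both effects in one potential, made from the moment generating function and the characteristic function of the belief.

For time averages we can also identify constants. Write $\langle Z\rangle_N=\frac1N\sum_{n=1}^NE[Z_n]$.

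**Theorem 4.** *In the random walk model, the following hold.*

*(a) For all $N\ge1$,*
$$4v-\frac{C(1+\varepsilon)}N\le\langle S^2\rangle_N\le\frac{4v}{1-\alpha}.$$

*(b) For fixed $\alpha\in(0,1)$, as $v\to0$, uniformly in $N\ge1/v$,*
$$\langle S\rangle_N=\frac{4}{(1-\alpha^2)\log\frac{1+\alpha}{1-\alpha}}\;v\log\frac1v+O_\alpha(v).$$

Part (a) balances the variance added by price moves against the variance removed by trades. Part (b) does the same for an entropy. Both are proved in Appendix A.5.

### 4.3 Comparison with earlier guarantees

We take the three cases of [1, Theorem 2] in turn.

**No trades.** Setting $n=1$ and $1/\lambda=T$ in Theorem 2 gives a spread of order $\alpha\sqrt{\sigma T}$ for $\sigma T\ge1$. This recovers the rate of [1], with the sharp dependence on small $\alpha$.

**Random walk.** Theorem 2 proves the assertion of [1] that the expected spread stays bounded in time. It also shows that $\Theta(\sigma/\lambda)$ is not the correct dependence on the parameters. For fixed $\alpha$, that expression is too large by a factor $\sqrt v$ as $v\to\infty$, and too small by a factor $\log(1/v)$ as $v\to0$.

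**Single jump.** The exponent stated in [1] is the divergence $\alpha\log\rho$. This cannot hold in general for the *expected* spread. Take two equally likely prices. With probability $\binom{2j}{j}\big(\frac{1-\alpha^2}{4}\big)^j$, the first $2j$ trades contain $j$ buys and $j$ sells, and the spread returns to its initial value. The exponent is therefore at most $-\frac12\log(1-\alpha^2)<\alpha\log\rho$. Theorem 1 shows that it has order $\alpha^2$ for every nondegenerate prior of finite variance.

## 5 Discussion

**Other price processes:** The proofs of Theorem 3, Theorem 4(a) and Lemma 3 apply unchanged to Gaussian increments, which also satisfy (4) below. Rescaling to $v=1$ then gives $E[S_n]\asymp\sqrt v\min\{1,\alpha\sqrt n\}$ for every $v$. The logarithmic regime is thus a feature of rare discrete jumps.

**Limitations:** Our constants deteriorate as $\bar\alpha\to1$. We do not prove that the centred belief converges in law, so Theorem 4 is stated for time averages. We also assume known parameters. Theorem 2 gives the benchmark for a data-driven algorithm such as that of [1], and whether that algorithm attains it remains open.

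## Appendix A: Theoretical guarantees

### A.1 Preliminaries

A superscript $d$ denotes a quantity evaluated at $\pi^d$. Sums over $d$ omit actions of probability zero. We have $\sum_dp_d\pi^d=\pi$. For $d=\pm$, we also have $p_d\ge\beta$ and $\rho^{-1}\pi\le\pi^d\le\rho\pi$.

Define the tail moments $A_x=\pi[(X-x)_+]$ and $B_x=\pi[(x-X)_+]$. They satisfy $A_x-B_x=m-x$ and $A_m=B_m=D/2$. By monotonicity in $x$,
$$\pi[|X-x|]\ge\max\{A_x,B_x\}\ge D/2.\tag{2}$$
A price move increases $A_x$ and $B_x$ by a common amount, which lies in $[0,E|\xi|/2]$.

The walk is integer valued, with $EX_n^2=nv$ and $EX_n^4\le nv+3(nv)^2$. Hölder's inequality gives $E|X_n|\ge(EX_n^2)^{3/2}(EX_n^4)^{-1/2}$, so
$$\frac{nv}{\sqrt{1+3nv}}\le E|X_n|\le\min\{nv,\sqrt{nv}\}.\tag{3}$$
For $|s|\le1$, the bounds $\cosh s-1\le s^2$ and $s^2/3\le1-\cos s\le1/2$ give
$$Ee^{s\xi}\le e^{vs^2},\qquad |Ee^{is\xi}|^2\le e^{-2vs^2/3}.\tag{4}$$

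**Lemma 1.** *For any belief with a finite mean, (1) has a unique solution. Both $a-m$ and $m-b$ lie in $[\frac{\alpha D}{1+\alpha},\frac{\alpha D}{1-\alpha}]$. Moreover, with $S=a-b$,*
$$\frac{1-\alpha}4S^2\le\sum_dp_d(m^d-m)^2\le\frac14S^2.\tag{5}$$

*Proof.* The function $\beta(a-m)-\alpha A_a$ is continuous, strictly increasing, nonpositive at $a=m$, and unbounded above. It thus has a unique root $a\ge m$. Substituting $D/2-(a-m)\le A_a\le D/2$ into (1) gives the bounds on $a-m$. The bid is symmetric.

The posterior means lie in $[b,a]$ and average to $m$, which gives the upper bound in (5). Since $m^+=a$ and $m^-=b$, the sum is at least $\beta[(a-m)^2+(m-b)^2]\ge\beta S^2/2$. ∎

### A.2 Proof of Theorem 1

We prove two lemmas that also serve for the random walk. The first shows that a trade reduces uncertainty. For $s\ge0$, $0<\delta\le1/2$ and $\gamma=1-\delta$, let
$$\Phi(\pi)=\min_{x\in\mathbb R}\big\{(A_x+s)^\gamma+(B_x+s)^\gamma\big\},\qquad Z=D/2+s.$$
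The minimum exists by continuity and coercivity. By (2) and the choice $x=m$,
$$Z^\gamma\le\Phi\le2Z^\gamma.\tag{6}$$

**Lemma 2.** *For any belief with a finite mean,*
$$\sum_dp_d\Phi(\pi^d)\le(1-c\delta\alpha^2)\Phi(\pi)+\alpha^2s^\gamma.$$

*Proof.* We may assume $Z>0$. Fix a minimizer $x$ for $\pi$, write $A=A_x$ and $B=B_x$, and use the same $x$ to bound each $\Phi(\pi^d)$. By (6), $A+s$ and $B+s$ are at most $4Z$. Hence $A^++s$ and $B^++s$ are at most $4\rho Z$. By Lemma 1,
$$(A^+-A)-(B^+-B)=a-m\ge\alpha D/2.$$
So a buy changes one of the two moments by at least $\alpha D/4$.

The function $y\mapsto(y+s)^\gamma$ has second derivative at most $-c\delta Z^{\gamma-2}$ when $0<y+s\le4\rho Z$. For the moment just found, its value after a buy therefore lies at least $c\delta\alpha^2D^2Z^{\gamma-2}$ below its tangent at the pre-trade moment. After any other action it lies on or below that tangent. The linear terms average to zero, and $p_+\ge\beta$. Applying Jensen's inequality to the other moment, we obtain
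$$\sum_dp_d\Phi(\pi^d)\le\Phi(\pi)-c\delta\alpha^2D^2Z^{\gamma-2}.$$
Finally, $D^2\ge2Z^2-4s^2$ and $Z\ge s$ give $D^2Z^{\gamma-2}\ge\Phi-4s^\gamma$. We may take $c\le1/4$. ∎

The second lemma limits how quickly uncertainty can fall.

**Lemma 3.** *In either model, for $1\le j\le n$,*
$$E[D_n]\ge e^{-C\alpha^2(n-j)}E|X_n-m_j|.$$

*Proof.* Put $f_j=E|X_n-m_j|$. Then $f_n=E[D_n]$, and $E[D_j]\le f_j$ by Jensen's inequality. It suffices to show $f_{j+1}\ge e^{-C\alpha^2}f_j$ for $j<n$.

Splitting on the type of trader $j$ gives
$$E[m_{j+1}-m_j\mid\mathcal H_{j-1},X_j,X_n]=\beta(a_j+b_j-2m_j)+\alpha(y-m_j),$$
where $y\in[b_j,a_j]$ is the posterior mean after the informed action. Given $\mathcal H_{j-1}$, this variable is centred and lies in an interval of length $\alpha S_j$. Its absolute value is thus at most $\alpha S_j$, and
$$f_{j+1}\ge E[\operatorname{sgn}(X_n-m_j)(X_n-m_{j+1})]\ge f_j-\alpha E[S_j]\ge\Big(1-\frac{2\alpha^2}{1-\alpha}\Big)f_j.$$
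This suffices for $\alpha\le1/3$.

For $\alpha>1/3$, keep only the event that trader $j$ is an uninformed buyer. Then $f_{j+1}\ge\beta E|X_n-a_j|\ge\beta f_j/2$, by (2) applied to the law of $X_n$ given $\mathcal H_{j-1}$. In this range $\beta/2\ge e^{-C\alpha^2}$. ∎

*Proof of Theorem 1.* Lemma 2 with $s=0$ and $\delta=1/2$, together with (6), gives
$$E\sqrt{D_n}\le2e^{-c\alpha^2(n-1)}\sqrt{D_1}.$$
By Lemma 1 and conditional Jensen, $E\sqrt{|a_n-X|+|b_n-X|}\le CE\sqrt{D_n}$. Markov's inequality and the Borel–Cantelli lemma give the almost sure statement.

If the variance is finite, then $E[D_n^2]\le\operatorname{var}(X)$. The upper bound follows from Lemma 1 and Hölder's inequality, $E[D_n]\le(E\sqrt{D_n})^{2/3}(E[D_n^2])^{1/3}$. The lower bound follows from Lemmas 1 and 3 with $j=1$. ∎

### A.3 Proof of Theorem 3

Let $\kappa\in(0,1)$ be a small constant, chosen last, and put
$$\omega=\frac{\kappa}{1+\sqrt\varepsilon},\qquad\theta=\kappa\omega.$$
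Then $v\omega^2\le\kappa^2\alpha^2\le1$. No constant below depends on $\kappa$. Define
$$M=\big(\pi[e^{\theta X}]\,\pi[e^{-\theta X}]\big)^{1/4},\qquad \chi=\pi[e^{i\omega X}],\qquad Y=|\chi|^2.$$

Let $\pi'\propto e^{\theta x}\pi$ and $\pi''\propto e^{-\theta x}\pi$ be the tilted beliefs. Keeping the quotes of $\pi$, put $p'_d=\pi'[\ell_d]$ and $p''_d=\pi''[\ell_d]$. Bayes' rule gives
$$p_dM^d=r_dM,\qquad r_d=p_d^{1/2}(p'_dp''_d)^{1/4}.$$
Since $r_d\le\frac12\big(\sqrt{p_dp'_d}+\sqrt{p_dp''_d}\big)$, we have
$$\sum_dr_d\le1-h,\qquad h:=\frac14\sum_d\Big[\big(\sqrt{p_d}-\sqrt{p'_d}\big)^2+\big(\sqrt{p_d}-\sqrt{p''_d}\big)^2\Big].\tag{7}$$

**Lemma 4.** *Let $M_0=2e^{4/(1-\bar\alpha)}$. There are constants $c>0$ and $C_1\ge1$ such that:*

*(i) $h\ge c\alpha^2\min\{1,\theta D\}^2$;*

*(ii) if $M\ge M_0$, then $\sum_dr_dY^d\le Y+C_1h$.*

*Proof.* Let $q,q',q''$ be the masses of $(a,\infty)$ under $\pi,\pi',\pi''$. The terms with $d=+$ in (7) give
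$$h\ge\frac{\alpha^2}{16}\big[(q'-q)^2+(q-q'')^2\big].\tag{8}$$
Put $y=\theta A_a=\theta\beta(a-m)/\alpha$. By Lemma 1, $y\ge\beta\theta D/2$.

(i) We have
$$\pi[e^{\theta(X-a)};X>a]\ge q+y,\qquad \pi[e^{\theta(X-a)};X\le a]\le1-q.$$
Hence $q'\ge(q+y)/(1+y)$. Since $B_a\ge A_a$, the same argument for the other tilt gives $q''\le q/(1+y)$. Thus $q'-q''\ge y/(1+y)$, and (8) proves (i).

(ii) One of $\pi[e^{\pm\theta(X-m)}]$ is at least $M_0^2$. The claim is invariant under reflection, so assume it is the one with the plus sign. Then
$$\pi[e^{\theta(X-a)}]\ge4.$$
This is immediate if $y\ge4$. Otherwise $\theta(a-m)=\alpha y/\beta\le8/(1-\bar\alpha)$, and it follows from the choice of $M_0$.

Consequently $\pi'\le\pi/4$ on $(-\infty,a]$. This gives $p'_0\le p_0/4$ and $q'-q\ge\frac34(1-q)$. By (7) and (8),
$$p_0+\alpha^2(1-q)^2\le Ch.$$
For $d=\pm$, the likelihood $\ell_d$ is constant on $(a,\infty)$ and has oscillation at most $\alpha$. Hence
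$$|\chi^d-\chi|\le\pi[|\ell_d-p_d|]/p_d\le2\alpha(1-q)/\beta.$$
Also $|\chi^0-\chi|\le2$. Therefore
$$\nu:=\sum_dp_d|\chi^d-\chi|^2=\sum_dp_d(Y^d-Y)\le Ch.$$

Put $e_d=\sqrt{r_d}-\sqrt{p_d}$. As $r_d$ lies between the least and the greatest of $p_d,p'_d,p''_d$, we have $\sum_de_d^2\le4h$. Using $\sum_dr_d\le1$, the bound $|Y^d-Y|\le\min\{1,2|\chi^d-\chi|\}$, and Cauchy–Schwarz,
$$\begin{aligned}\sum_dr_dY^d-Y&\le\sum_d\big(p_d+2\sqrt{p_d}\,e_d+e_d^2\big)(Y^d-Y)\\&\le\nu+8\sqrt{\nu h}+4h\le C_1h.\qquad∎\end{aligned}$$

*Proof of Theorem 3.* Set $\eta=1/(2C_1)$ and define the potential
$$W=\min\big\{(1+\eta)M,\ \ M+\eta MY+\eta M_0(1-Y)\big\}.$$
Then $M\le W\le2M$. The first expression attains the minimum when $M\le M_0$, and the second when $M\ge M_0$.

By (4), a price move multiplies $M$ by $(Ee^{\theta\xi})^{1/2}\le1+v\theta^2$. It multiplies $Y$ by a fixed number $t$ with $0\le t\le1-v\omega^2/3$. Let $\overline W$ be the expected potential after one trade and one price move.

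If $M\le M_0$, the first expression and (7) give $\overline W\le W+2v\theta^2M$.

If $M>M_0$, we use the second expression. By (7), Lemma 4(ii) and $\sum_dp_dY^d\ge Y$,
$$\begin{aligned}\overline W&\le M\sum_dr_d(1+\eta tY^d)+2v\theta^2M+\eta M_0(1-tY)\\&\le W+2v\theta^2M-\tfrac12Mh-\eta(1-t)(M-M_0)Y.\end{aligned}$$
When $M\ge2M_0$, the two subtracted terms total at least $M(h/2+\eta v\omega^2Y/6)$. There are two possibilities.

- If $\omega D\le1/2$, then $|\chi|\ge1-\omega D\ge1/2$, so $Y\ge1/4$.
- If $\omega D>1/2$, then $\theta D>\kappa/2$, and Lemma 4(i) gives $h\ge c\alpha^2\kappa^2\ge cv\omega^2$.

Either way, the subtracted terms total at least $cMv\omega^2=cMv\theta^2/\kappa^2$. Fix $\kappa$ so that this is at least $4v\theta^2M$. Combining the cases, every belief satisfies
$$\overline W\le W-2v\theta^2M+8M_0v\theta^2\le(1-v\theta^2)W+8M_0v\theta^2.$$
Since $W(\pi_1)\le4$, induction gives $E[W(\pi_n)]\le8M_0$ for all $n$.

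Both numbers $\pi[e^{\pm\theta(X-m)}]$ are at least $1$, and their product is $M^4$. By Jensen's inequality, $\pi[e^{\pm\theta(X-m)/4}]\le M$. Hence $Ee^{\theta|X_n-m_n|/4}\le16M_0$. Shrinking the exponent by a constant factor reduces this bound to $2$, again by Jensen's inequality. ∎

### A.4 Proof of Theorem 2

We have $E[D_n]=E|X_n-m_n|$ and $S_n\asymp\alpha D_n$, so it suffices to estimate $E[D_n]$. Write $L=\log(1/\varepsilon)$.

#### A.4.1 Upper bound

By (2) and (3), $E[D_n]\le2\min\{nv,\sqrt{nv}\}$. Theorem 3 gives
$$E[D_n^2]\le E(X_n-m_n)^2\le C(1+\varepsilon).\tag{9}$$
This proves $E[D_n]\le C\psi(\varepsilon)$ for $\varepsilon\ge e^{-2}$.

For $\varepsilon<e^{-2}$, use Lemma 2 with $s=\varepsilon$. A price move increases each tail moment by at most $v/2$, so it increases $\Phi$ by at most $v\varepsilon^{\gamma-1}=\alpha^2\varepsilon^\gamma$. Thus
$$E[\Phi(\pi_{n+1})]\le(1-c\delta\alpha^2)E[\Phi(\pi_n)]+2\alpha^2\varepsilon^\gamma,\qquad\Phi(\pi_1)\le3\varepsilon^\gamma.$$
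By induction and (6),
$$E[D_n^{1-\delta}]\le C\varepsilon^{1-\delta}/\delta\qquad(n\ge1,\ 0<\delta\le1/2).\tag{10}$$
Take $\delta=1/L$, so that $\varepsilon^{-\delta}=e$. Considering $D\le1/\varepsilon$ and $D>1/\varepsilon$ separately gives $D\le eD^{1-\delta}+\varepsilon D^2$. Now (9) and (10) yield $E[D_n]\le C\varepsilon L$.

#### A.4.2 Lower bound for frequent jumps

Let $N=\min\{n,\lceil\alpha^{-2}\rceil\}$ and $j=n-N+1$. The variable $X_{j-1}-m_j$ is centred and independent of $X_n-X_{j-1}$. Therefore $E|X_n-m_j|\ge E|X_N|$. Lemma 3 and (3) give
$$E[D_n]\ge c\min\{nv,\sqrt{nv},\varepsilon,\sqrt\varepsilon\}.$$
This proves the lower bound when $n=1$, and whenever $\varepsilon$ exceeds a fixed positive constant. It remains to obtain the logarithm for small $\varepsilon$.

#### A.4.3 Beliefs concentrated at one price

For a concentrated belief, an abstention reveals the price exactly. We must show that this does not happen often enough to remove the logarithm.

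Assume $v\le1/8$. Fix an integer $z$, and write $A=A_z$, $B=B_z$ and $R=A+B$. Call a belief on $\mathbb Z$ *concentrated* if $R\le R_*:=(1-\bar\alpha)/8$. Then $\pi(\{z\})\ge1-R$, so $z$ is a median and $R\le D$. Call the belief *balanced* if it is concentrated, $A\le\rho B$ and $B\le\rho A$.

For a concentrated belief, $R^\pm\le\rho R\le1/4$, so both quotes are within $1/4$ of $z$. Every integer above $z$ thus exceeds $a$, and every integer below $z$ is less than $b$. Bayes' rule gives
$$p_+(A^+,B^+)=\beta(\rho A,B),\qquad p_-(A^-,B^-)=\beta(A,\rho B),\qquad A^0=B^0=0.\tag{11}$$
In particular,
$$a-z=\frac{\beta(\rho A-B)}{p_+},\qquad b-z=\frac{\beta(A-\rho B)}{p_-}.\tag{12}$$
So $z\in[b,a]$ exactly when the belief is balanced, and $p_0\le\alpha\mathbf 1_{\rm bal}$.

The next price move adds to both $A^d$ and $B^d$ an amount $\iota$ between $\pi^d(\{z\})E|\xi|/2$ and $E|\xi|/2$. By (3),
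$$v/4\le\iota\le v/2,\qquad \iota=\tfrac v2\big(1+O(R+v)\big).\tag{13}$$

**Lemma 5.** *Let $H=\min\{A,\sqrt\rho B\}+\min\{\sqrt\rho A,B\}$. From a concentrated belief, one trade and one price move change $H$ in expectation by at most*
$$Cv-\tfrac12\alpha\beta R\,\mathbf 1_{\rm bal}.$$

*Proof.* Consider either minimum, and call its two arguments $x\le y$. By (11), its expectation after the trade is
$$\beta\big[\min\{\rho x,y\}+\min\{x,\rho y\}\big]=x-\beta(\rho x-y)_+.$$
So neither minimum increases in expectation.

Suppose the belief is balanced, say with $B\le A\le\rho B$. The arguments of the first minimum then satisfy $y\le\sqrt\rho\,x$ and $x\ge B\ge\beta R$. Its expected decrease is at least $\beta(\rho-\sqrt\rho)x\ge\alpha\beta R/2$. The case $A\le B$ is symmetric. The price move adds at most $2\sqrt\rho\,\iota\le Cv$. ∎

#### A.4.4 Lower bound for rare jumps

**Lemma 6.** *There is a constant $c_1>0$ with the following property. Let $N\ge1$ and $u=Nv$ satisfy $1+\alpha^2N\le c_1\log(1/u)$. Then for every $j\geq1$, on the event $D_j\le u$,*
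$$E[D_{j+N}\mid\mathcal H_{j-1}]\ge u/1000.$$

*Proof.* Condition on such a history. Taking $c_1$ small forces $u$, and hence $v$, below any required constant. In particular, we may assume $\sqrt u\le R_*$.

Fix an integer median $z$ of $\pi_j$, and put $R_i=\pi_{j+i}[|X-z|]$. Then $R_0\le u$, and $(R_i)$ is a submartingale with $E[R_i]\le2u$ for $i\le N$. Doob's inequality gives
$$\Pr\Big[\max_{i\le N}R_i>x\Big]\le2u/x.\tag{14}$$
Let $\tau$ be the first $i$ with $R_i>R_*$. Summing Lemma 5 up to $N\wedge\tau$ and using $0\le H\le R$, we obtain
$$\alpha\sum_{i<N}E[R_i;\ i<\tau,\ \pi_{j+i}\text{ balanced}]\le Cu.\tag{15}$$

Let $g(x)=x\log(1+1/x)$, with $g(0)=0$. This function is increasing, concave and at most $1$. Also $g'(x)\ge\log(1/x)-1$, and $g(x)+x\log x$ is convex. We follow $g(R_i)$ up to time $N\wedge\tau$.

*Trades.* Since $\sum_dp_dR^d=R$, the expected decrease of $g(R)$ in a trade from a concentrated belief is at most
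$$\sum_dp_dR^d\log\frac{R^d}R\le\sum_dp_d\frac{(R^d-R)^2}R\le(\rho-1)^2R+\alpha R\,\mathbf 1_{\rm bal}.$$
By (15), the total expected decrease is at most $C(1+\alpha^2N)u$.

*Price moves.* These never decrease $g(R)$. For each $i<N$, the event $\max_{l\le i}R_l\le\sqrt u$ has probability at least $1/2$, by (14). On it, $i<\tau$, and the next price move raises $R$ by at least $v/2$ within the interval $[0,\rho\sqrt u+u]$. For small $u$, we have $g'\ge\frac14\log(1/u)$ on that interval. The total expected increase is therefore at least $\frac u{16}\log(1/u)$.

Put $y=E[R_N;\tau>N]$, so that $y\le E[D_{j+N}]$. By Jensen's inequality and (14),
$$g(y)\ge E[g(R_{N\wedge\tau})]-\Pr[\tau\le N]\ge\frac u{16}\log\frac1u-C(1+\alpha^2N)u.$$
For small $c_1$, the right side is at least $\frac u{32}\log\frac1u$. On the other hand, for $u\le1/e$,
$$g(u/1000)\le\frac u{1000}\log\frac{2000}u<\frac u{32}\log\frac1u.$$
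Hence $y\ge u/1000$. ∎

To finish, let $\varepsilon$ be below a sufficiently small constant, and set $N_*=\lfloor c_1L/(4\alpha^2)\rfloor$. Then $c_1\varepsilon L/8\le N_*v\le\sqrt\varepsilon$. Every $1\le N\le N_*$ meets the hypothesis of Lemma 6, since
$$1+\alpha^2N\le c_1L/2\le c_1\log\frac1{Nv}.$$

If $2\le n\le N_*+1$, apply the lemma with $j=1$ and $N=n-1$. As $D_1\le v$, this gives $E[D_n]\ge cnv$.

If $n>N_*+1$, take $N=N_*$ and $j=n-N_*$. By (10) with $\delta=1/2$,
$$\Pr[D_j>N_*v]\le\frac{C\sqrt\varepsilon}{\sqrt{N_*v}}\le\frac C{\sqrt L}\le\frac12.$$
The lemma gives $E[D_n]\ge c\varepsilon L$. This completes the proof of Theorem 2. ∎

### A.5 Proof of Theorem 4

**Part (a).** The sequence $(m_n)$ is a martingale with $m_1=0$ and $m_{N+1}=E[X_N\mid\mathcal H_N]$. By orthogonality,
$$\sum_{n=1}^NE(m_{n+1}-m_n)^2=Nv-E(X_N-m_{N+1})^2.$$
The last expectation is at most $E(X_N-m_N)^2\le C(1+\varepsilon)$, by (9). Both bounds now follow from (5).

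**Part (b).** Take $\bar\alpha=\alpha$ and $v$ small. Implied constants may depend on $\alpha$. We use the notation of Appendix A.4.3, with $z$ now an integer median of the current belief.

If $R<1/2$, this median is unique. In that case define $H$ as in Lemma 5, and let
$$G=-A\log A-B\log B.$$
If $R\ge1/2$, set $G=H=0$. Both functions are bounded, so their average increments over $N\ge1/v$ steps are $O(v)$.

From a concentrated belief, the next belief has $\pi[|X-z|]\le1/4+v<1/2$ and hence the same median. Every other belief has $D>R_*$, so for it $1+S=O(D^2)$. Part (a) and Lemma 1 give $\langle D^2\rangle_N=O(v)$. Averaging Lemma 5, with an error $O(D^2)$ for beliefs that are not concentrated, now yields
$$\langle D^2+R\,\mathbf 1_{\rm bal}\rangle_N=O(v).\tag{16}$$
We next compute the change of $G$ from a concentrated belief.

*Trades.* Let $P_>=(\beta\rho,\beta,0)$, $P_<=(\beta,\beta\rho,0)$ and $p=(p_+,p_-,p_0)$. By (11), the expected decrease of $G$ is exactly
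$$\Lambda=A\,D_{\rm KL}(P_>\|p)+B\,D_{\rm KL}(P_<\|p).$$
If $A>\rho B$, then $z<b$, so $p=P_<+O(R)$. Using $D_{\rm KL}(P_>\|P_<)=\alpha\log\rho$ and (12), we get
$$\Lambda=\alpha(\log\rho)A+O(R^2),\qquad S=(\rho-\rho^{-1})A+O(R^2).$$
The case $B>\rho A$ is symmetric. For a balanced belief, both $\Lambda$ and $S$ are $O(R)$. In all three cases,
$$\Lambda=\frac SK+O(R^2+R\,\mathbf 1_{\rm bal}),\qquad K=\frac{\rho-\rho^{-1}}{\alpha\log\rho}=\frac4{(1-\alpha^2)\log\rho}.$$

*Price moves.* For $x\in\{A^d,B^d\}$, we have $0\le x\le\rho R$. The corresponding term of $G$ changes by
$$\iota\log\frac1{x+\iota}-x\log\Big(1+\frac\iota x\Big)=\iota\Big(\log\frac1v+O\big(1+\sqrt{R/v}\big)\Big),$$
where the second term on the left is $0$ if $x=0$. Add the two terms, and use (13) together with $vR\log(1/v)\le R^2+O(v)$. The total change is
$$v\log(1/v)+O\big(v+\sqrt{vR}+R^2\big).$$

Combining the two steps, and including beliefs that are not concentrated, gives
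$$E[G(\pi_{n+1})-G(\pi_n)\mid\mathcal H_{n-1}]=v\log\frac1v-\frac{S_n}K+O\big(v+\sqrt{vD}+D^2+R\,\mathbf 1_{\rm bal}\big),$$
with the error evaluated at $\pi_n$. By (10), $E\sqrt{D_n}=O(\sqrt v)$. Averaging over $n\le N$ and using (16), we conclude that $\langle S\rangle_N=Kv\log(1/v)+O(v)$. ∎
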